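# Optimal cycle lengths for stationary one-shot schemes with additional constraints

Claude

*Autonomous unpublished manuscript*

The nested one-shot method restores an additional equality constraint by alternating several steps of a contractive state solver with one preconditioned constraint update. We determine how far the number of solver steps can be reduced by any stationary scheme, that is, by any fixed cycle of solver steps, constraint updates and affine combinations of stored iterates. Rates are local and worst-case over all problems with given bounds on the contraction rate $\rho$, the coupling $\kappa$ and the preconditioner error $\gamma$. We prove an explicit lower bound on the cycle length and construct schemes that attain it asymptotically as $\kappa\to\infty$. For a fixed target rate $r\in(\gamma,1)$, the leading term of the known sufficient length can be reduced by exactly the factor $(1-r)/(1+r)$ if $\gamma=0$, and not at all if $\gamma>0$ is fixed. With one solver step per cycle and $\rho\ge1/2$, the optimal retardation factor is asymptotic to $\frac12\log\kappa$ and to $2\log^2\kappa/(\pi^2\log(1/\gamma))$, respectively.

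**Keywords:** one-shot method; constraints; retardation; lower bounds; eigenvalue analysis; harmonic measure

**AMS Subject Classification:** 49M05; 65F10; 65H10; 90C30; 30C85

## 1. Introduction

In many design optimization problems, the state equation is accessible only through a slowly convergent fixed-point solver. One-shot methods couple this solver with adjoint and design updates. Their aim is bounded retardation, meaning that an optimization should cost only a fixed multiple of a simulation [3,6]. Applications often add an equality constraint, such as a prescribed lift, which leads to

$$\min_{u,y_1,y_2} f(u,y_1,y_2)\quad\text{s.t.}\quad y_2=\mathcal G(u,y_1,y_2),\quad g(u,y_1,y_2)=0. \tag{1}$$

Here $\mathcal G$ contracts in $y_2\in Y_2=\mathbb R^{n_2}$ with rate $\rho<1$, and $y_1\in Y_1=\mathbb R^{n_1}$ is reserved for solving the $n_1$ equations $g=0$.

Bosse [2] reduces (1) to the setting of [3] by building a contractive extended mapping for $(y_1,y_2)$ from the cycle

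$$\cdots\to(\text{STATE }y_2)^{s}\to\text{STATE }y_1\to\cdots. \tag{2}$$

Our $s$ is called $s_G$ there. Let $\kappa$ bound the coupling between the two states, and let $\gamma$ bound the error of the preconditioner for $y_1$. By [2, Proposition 3], the cycle has spectral radius at most $r\in(\gamma,1)$ if

$$\tau:=s\log\frac1\rho\ \ge\ \log\left(\frac1r+\frac{\kappa(1+r)}{r(r-\gamma)}\right). \tag{3}$$

For fixed $r$ and $\gamma$, the right-hand side is $\log\kappa+O(1)$. A slow solver therefore requires long cycles, which is far from the original idea of simultaneous updates.

Condition (3) concerns one particular mapping. One could reorder the updates, vary the step multipliers, add momentum, extrapolate the state, or iterate several copies of it. In this paper we allow all of these at once, provided that the coefficients are fixed scalars, and call the result a *stationary scheme*. Put $L=\log\kappa$ and, for $\gamma>0$, $M=\log(\kappa/\gamma)$. We show that every stationary scheme with $s$ solver calls per cycle and worst-case local rate at most $r<1$ satisfies

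$$\tau\ \ge\ \tau_*(r):=\begin{cases}\dfrac{1-r}{1+r}\,L,&\gamma=0,\\[2ex] \dfrac{2M}{\pi}\arctan\left(\dfrac{1-r}{1+r}\tan\dfrac{\pi L}{2M}\right),&\gamma>0.\end{cases} \tag{4}$$

Affine problems with $n_1=n_2=2$ already force this bound. Conversely, for fixed $\gamma$ and $\kappa\to\infty$, a filtered version of (2) needs only $\tau\ge(1+o(1))\tau_*(r)$. This holds uniformly in $\rho$ and in $r\in[r_0,1)$, for any fixed $r_0>\gamma$.

The retardation factor $R=\tau/\log(1/r)$ compares the solver calls per digit of accuracy with those of a simulation at rate $\rho$. A consequence of (4) is

$$s\log(1/\rho)+2R\ \ge\ \log\kappa. \tag{5}$$

Thus *every stationary scheme with bounded worst-case retardation needs the long cycles of* [2], up to an additive constant in $\tau$. For shorter cycles we determine the optimal retardation asymptotically, including its constant. For $\gamma=0$ we also determine, up to a universal factor, how it depends on the number of stored copies of $y_2$.

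Additional constraints have also been treated through augmented Lagrangians [4,14]. Convergence conditions for particular methods with few inner steps are given in [1] for inverse problems and in [7,16] for bilevel problems. Reference [7] also contains a lower bound on the bias of one such method. Closest in technique are the frequency-domain analyses of time-invariant gradient methods in [12,13,15], and the trade-off between matrix-vector products per iteration and rate for constrained convex problems in [10]. The use of Poisson integrals to limit feedback performance goes back to work such as [5], and the advantage of periodic over time-invariant feedback to [8]. We are not aware of an earlier lower bound for arbitrary cycles built from an inner solver and a constraint update. The new step is a continuation of the characteristic polynomial in the eigenvalue of the solver, which reduces any such cycle to one scalar function.

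The schemes are defined in Section 2. Section 3 contains the eigenvalue analysis and the lower bounds, and Section 4 gives the matching constructions. Retardation factors and an example follow in Section 5, and open questions in Section 6.

## 2. Stationary schemes for the augmented problem

We keep $u$ fixed, omit it, and write $x=y_1$ and $y=y_2$. The functions $\mathcal G$ and $g$ are assumed to be continuously differentiable near a solution. For an invertible preconditioner $C$, which includes the step multiplier, the constraint update is

$$\mathcal F(x,y)=x-C^{-1}g(x,y).$$

With all derivatives taken at the solution, define

$$A=\mathcal G_y,\quad Z=(I-A)^{-1}\mathcal G_x,\quad H=g_x+g_yZ,\quad E=-C^{-1}g_y,\quad \Gamma=I-C^{-1}H.$$

The linearizations of $\mathcal G$ and $\mathcal F$ then act on errors by

$$(x,y)\mapsto Zx+A(y-Zx),\qquad (x,y)\mapsto\Gamma x+E(y-Zx). \tag{6}$$

For $0<\rho<1$, $\kappa>1$ and $0\le\gamma<1$, let $\mathcal P(\rho,\kappa,\gamma)$ be the class of triples $(\mathcal G,g,C)$ that satisfy

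$$\|A\|\le\rho,\qquad\|E\|\,\|Z\|\le\kappa,\qquad\|\Gamma\|\le\gamma$$

in some inner-product norms on $Y_1$ and $Y_2$. The norm $\|Hx\|$ on $Y_1$ shows that one may take $\gamma=\gamma_{\tilde G}$ and $\kappa=v_{\tilde G}c_{\tilde G}d_{\tilde G}$ in the notation of [2]. The case $\gamma=0$ is that of the exact projected Newton preconditioner $C=H$.

**DEFINITION 1** A *stationary scheme* stores finitely many vectors of $Y_1$ and $Y_2$, at least one of each. A cycle is a fixed finite list of instructions. Each instruction acts on stored or previously computed vectors and is one of the following:

1. a call of $\mathcal G$;
2. a call of $\mathcal F$;
3. a linear combination of vectors from the same space, with fixed real coefficients that sum to one.

At the end of the cycle, a fixed selection of the available vectors replaces the stored ones. The *cycle length* $s\ge1$ is the number of calls of $\mathcal G$. The *memory* $k$ is the number of stored vectors of $Y_2$.

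Calls of $\mathcal F$ and stored vectors of $Y_1$ are not charged, and the scheme may depend on $\rho,\kappa,\gamma$. A periodic schedule of step multipliers is covered by taking its period as the cycle. Coefficients that depend on the iterates are not covered, nor are state updates that use transposed derivatives.

One cycle defines an extended mapping, and storing the solution in every position gives a fixed point of it. The *rate* of the scheme is the supremum over $\mathcal P(\rho,\kappa,\gamma)$ of the spectral radius of its Jacobian at this point. If $\mathcal G$ and $g$ do not depend on $u$, design and adjoint updates leave the states unaffected. Lower bounds on $R$ therefore also apply to complete one-shot methods built on the extended mapping.

*Example 1 (Test problems)* Identify $Y_1=Y_2=\mathbb R^2$ with $\mathbb C$, take $C=I$ and $g=x-\mathcal F$, and let

$$\mathcal G(x,y)=x+a(y-x),\qquad\mathcal F(x,y)=\phi x+b(y-x). \tag{7}$$

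Then $A=a$, $Z=1$, $E=b$ and $\Gamma=\phi$. The problem belongs to $\mathcal P(\rho,\kappa,\gamma)$ whenever

$$|a|\le\rho,\qquad|b|\le\kappa,\qquad|\phi|\le\gamma. \tag{8}$$

The further assumption of [2] that $g_x$ be invertible holds on a dense subset of (8). Since the spectral radius is continuous, imposing it would not change our lower bounds.

We fix some notation for a given $r\in(0,1)$. Let

$$D=\{z\in\mathbb C:|z|\le1/r\},\qquad\Lambda=\frac{1+r}{1-r},\qquad\sigma=\log\frac1r.$$

From $\Lambda=\coth(\sigma/2)$ we get

$$2\le\Lambda\sigma\le2+\sigma. \tag{9}$$

The map $\psi=(1+rz)/(1-rz)$ takes $D$ to the right half-plane and sends $z=0,1$ to $\psi=1,\Lambda$. We parametrize $\partial D$ by $\psi=i\xi$. The harmonic measures of $D$ at $z=0$ and $z=1$ are

$$d\omega_0=\frac{d\xi}{\pi(1+\xi^2)},\qquad d\omega_1=\frac{\Lambda\,d\xi}{\pi(\Lambda^2+\xi^2)}.$$

For $m\ge0$, Poisson's formula gives

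$$\int\log(\xi^2+m^2)\,d\omega_1=2\log(\Lambda+m),\qquad\int\frac{\xi^2}{\xi^2+m^2}\,d\omega_1=\frac{\Lambda}{\Lambda+m}. \tag{10}$$

The same formulas hold for $\omega_0$ with $\Lambda$ replaced by $1$.

## 3. Eigenvalue analysis for arbitrary cycles

Fix a stationary scheme. For any complex $a,b,\phi$, one cycle with the mappings (7) is given by a complex matrix $J(a,b,\phi)$. Its nonzero eigenvalues are the reciprocals of the zeros in $z$ of the polynomial

$$\chi(z,a,b,\phi)=\det(I-zJ(a,b,\phi)).$$

This polynomial factors in two cases. One of them, $a=1$, lies outside the admissible set (8).

**PROPOSITION 1** *There are polynomials $Q(z,a)$ and $X(z,\phi)$ such that*

$$\chi(z,a,0,\phi)=Q(z,a)X(z,\phi),\qquad\chi(z,1,b,\phi)=Q(z,1)X(z,\phi-b). \tag{11}$$

*They satisfy $Q(0,a)=1$ and $Q(1,1)=X(1,1)=0$. Both $\chi$ and $Q$ have degree at most $s$ in $a$, and $Q$ has degree at most $k$ in $z$.*

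*Proof* Let $J_1(\phi)$ be the matrix of the cycle on the $Y_1$ vectors when $\mathcal F(x,y)$ is replaced by $\phi x$. Let $J_2(a)$ be its matrix on the $Y_2$ vectors when $\mathcal G(x,y)$ is replaced by $ay$. Put $X=\det(I-zJ_1)$ and $Q=\det(I-zJ_2)$. Then $Q(0,a)=1$ and $\deg_zQ\le k$.

For $b=0$, the mapping $\mathcal F$ does not depend on $y$, so $J$ is block triangular with diagonal blocks $J_1(\phi)$ and $J_2(a)$. For $a=1$, the mapping $\mathcal G$ does not depend on $x$, and the diagonal blocks are $J_1(\phi-b)$ and $J_2(1)$. This proves (11). Since all combinations are affine, $J_1(1)$ and $J_2(1)$ fix the vector of ones. Hence $X(1,1)=Q(1,1)=0$.

Finally, give the $i$th call of $\mathcal G$ its own parameter $a_i$. This parameter enters one scalar intermediate result, so $J$ is affine in $a_i$ with a coefficient of rank at most one. Thus $\chi$ is affine in each $a_i$, which gives $\deg_a\chi\le s$. The same argument applies to $Q$. ∎

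We now transfer information from the circle $|a|=\rho$ to the point $a=1$. The reflected polynomial in the proof is the usual device behind inequalities of Bernstein–Walsh type. We also use Vesentini's theorem: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [11, Section 6.4].

**PROPOSITION 2** *Suppose that the rate of the scheme is smaller than $r\in(0,1)$. Then*

$$\Theta(z)=\rho^s\,\frac{Q(z,1)}{Q(z,\rho^2)}$$

*is rational of degree at most $k$, with $|\Theta|\le1$ on $D$, $\Theta(0)=\rho^s$ and $\Theta(1)=0$. Moreover,*

$$\int\log(\gamma+\kappa|\Theta|)\,d\omega_1\le0. \tag{12}$$

*Proof* By assumption, $\chi\ne0$ for $z\in D$ and all parameters in (8). By (11), the same holds for $Q(z,a)$ and $X(z,\phi)$. In particular, $\Theta$ has no pole in $D$. Its degree and its two values follow from Proposition 1.

Fix $z\in D$ and $|\phi|\le\gamma$, abbreviate $Q(a)=Q(z,a)$, and set

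$$Q^\#(a)=(a/\rho)^s\,\overline{Q(\rho^2/\bar a)},\qquad\Omega=\{|a|\ge\rho\}\cup\{\infty\}.$$

The polynomial $Q^\#$ has degree exactly $s$, has no zero with $|a|\ge\rho$, and satisfies $|Q^\#|=|Q|$ on $|a|=\rho$. Therefore $\beta=Q/Q^\#$ is holomorphic on $\Omega$ and has modulus one on $\partial\Omega$. The maximum principle gives $|\Theta(z)|=|\beta(1)|\le1$.

Write $\chi=Q(a)X(z,\phi)+b\,\chi_1(a,b)$, where $\chi_1$ is a polynomial of degree at most $s$ in $a$. For $|b_0|\le\kappa$, the function

$$F_{b_0}(a)=X(z,\phi)+b_0\,\frac{\chi_1(a,b_0\beta(a))}{Q^\#(a)}$$

is holomorphic on $\Omega$, including at infinity. Wherever $Q(a)\ne0$, it equals $\chi(z,a,b_0\beta(a),\phi)/Q(a)$. On $\partial\Omega$ these parameters satisfy (8), so $F_{b_0}$ has no zero there. By the argument principle, its number of zeros in $\Omega$ does not depend on $b_0$. Since $F_0$ is a nonzero constant, $F_{b_0}(1)\ne0$.

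If $Q(1)\ne0$, the second identity in (11) now gives $X(z,\phi-b_0\beta(1))\ne0$. If $Q(1)=0$, this holds because $\beta(1)=0$. Varying $\phi$ and $b_0$, we obtain

$$X(z,\phi')\ne0\quad\text{for all }|\phi'|\le\gamma+\kappa|\Theta(z)|. \tag{13}$$

Write $X(z,\phi)=\sum_{j=0}^qX_j(z)\phi^j$. The coefficient $X_0$ has no zero in $D$, and $q\ge1$ because $X(1,1)=0$. Let $N(z)$ be the spectral radius of the companion matrix of

$$\lambda^q+\sum_{j=1}^q\frac{X_j(z)}{X_0(z)}\lambda^{q-j}.$$

The nonzero roots of this polynomial are the reciprocals of the roots of $X(z,\cdot)$. Thus $N(1)\ge1$, while (13) gives $N\,(\gamma+\kappa|\Theta|)\le1$ on $D$. By Vesentini's theorem,

$$0\le\log N(1)\le\int\log N\,d\omega_1\le-\int\log(\gamma+\kappa|\Theta|)\,d\omega_1.\qquad∎$$

Inequality (12) requires $\Theta$ to be small on average as seen from $z=1$. The value $\Theta(0)=\rho^s$ limits how small it can be as seen from $z=0$. Comparing the two gives the main lower bound.

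**PROPOSITION 3 (Necessary cycle length)** *Every stationary scheme with cycle length $s$ and rate at most $r\in(0,1)$ on $\mathcal P(\rho,\kappa,\gamma)$ satisfies $\tau\ge\tau_*(r)$.*

*Proof* By continuity of $\tau_*$, we may assume that the rate is smaller than $r$. Put $v=-\log|\Theta|\ge0$ on $\partial D$. Since $\log|\Theta|$ is subharmonic, $\int v\,d\omega_0\le\tau$.

If $\gamma=0$, then (12) and $d\omega_1\le\Lambda\,d\omega_0$ give $L\le\int v\,d\omega_1\le\Lambda\tau$.

If $\gamma>0$, put

$$\eta=\max(0,1-v/M),\qquad\delta=\frac{\log(1/\gamma)}M=1-\frac LM,\qquad\xi_0=\Lambda\tan\frac{\pi\delta}2.$$

Then $0\le\eta\le1$ and $\log(\gamma+\kappa e^{-v})\ge\log\gamma+M\eta$. For $\mathcal I=\{|\xi|<\xi_0\}$, inequality (12) yields $\int\eta\,d\omega_1\le\delta=\omega_1(\mathcal I)$. The density $d\omega_0/d\omega_1$ decreases with $|\xi|$. If $c_0$ is its value at $\xi_0$, then

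$$\int(\eta-1_{\mathcal I})\,d\omega_0\le c_0\int(\eta-1_{\mathcal I})\,d\omega_1\le0.$$

Since $v\ge M(1-\eta)$, we conclude that

$$\tau\ge M(1-\omega_0(\mathcal I))=\frac{2M}\pi\operatorname{arccot}\xi_0=\tau_*(r). \tag{14}$$

∎

**COROLLARY 1** *Every stationary scheme with rate $r\in(0,1)$ satisfies (5). If $\gamma>0$, it also satisfies*

$$\tau\ge\log\kappa-\frac{2r}{1-r}\log\frac1\gamma.$$

*Proof* Concavity of the arctangent shows that $\tau_*\ge L/\Lambda$ also for $\gamma>0$. Hence $L\le\Lambda\tau\le\tau+2R$ by (9). Concavity also gives $\arctan\xi_0\le\Lambda\pi\delta/2$, so (14) implies $\tau\ge M-\Lambda M\delta=L-(\Lambda-1)\log(1/\gamma)$. ∎

For fixed $0<\gamma<r$, condition (3) is therefore optimal up to an additive constant. A stronger bound holds if only a few copies of the large state can be stored. For $\tau\le L$, define

$$\Lambda_k=\begin{cases}(\kappa\rho^s)^{1/k},&k\le\tau,\\ k\,\kappa^{1/k}/(e\tau),&\tau\le k\le L,\\ L/\tau,&k\ge L.\end{cases}$$

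**PROPOSITION 4 (Limited memory)** *If $\tau\le L$, every stationary scheme with memory at most $k$ and rate at most $r\in(0,1)$ satisfies $\Lambda\ge\Lambda_k$.*

*Proof* Again we may assume that the rate is smaller than $r$. Divide $\Theta$ by the Blaschke product of its zeros in the interior of $D$. In the variable $\zeta=rz$, the quotient has the form

$$\Theta_0(\zeta)=c\,\frac{\prod_{i=1}^k(1-\alpha_i\zeta)}{\prod_{i=1}^k(1-\alpha_i'\zeta)},\qquad|\alpha_i|,|\alpha_i'|\le1.$$

The function $\tilde v=-\log|\Theta_0|$ is the Poisson integral of $v=-\log|\Theta|\ge0$. It satisfies $\tilde v(0)\le\tau$ and, by (12), $\tilde v(r)\ge L$. For $0\le\zeta<1$ and $|\alpha|\le1$, the real part of $\alpha/(1-\alpha\zeta)$ lies between $-1/(1+\zeta)$ and $1/(1-\zeta)$. Hence

$$\tilde v'(\zeta)\le k\left(\frac1{1-\zeta}+\frac1{1+\zeta}\right).$$

Given $\nu\in[\tau,L]$, choose $\zeta_0\in[0,r]$ with $\tilde v(\zeta_0)=\nu$, and put $\Lambda'=(1+\zeta_0)/(1-\zeta_0)$. Harnack's inequality gives $\nu\le\tau\Lambda'$. Integration from $\zeta_0$ to $r$ gives $L-\nu\le k\log(\Lambda/\Lambda')$. Therefore

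$$\Lambda\ge\frac\nu\tau\,e^{(L-\nu)/k}.$$

The three cases follow with $\nu=\tau$, $k$ and $L$, respectively. ∎

The test problems (7) have two additional constraints. A single one suffices for schemes that, like (2), evaluate it once per cycle.

**PROPOSITION 5 (One constraint)** *Let $\kappa>4$. Suppose that a stationary scheme calls $\mathcal F$ once per cycle and has spectral radius at most $r\in(0,1)$ on all problems in $\mathcal P(\rho,\kappa,0)$ with $n_1=1$ and $n_2=2$. Then Propositions 3 and 4 hold for it with $\gamma=0$ and with $\kappa/4$ in place of $\kappa$.*

*Proof* After increasing $r$ slightly, it suffices to prove Proposition 2 with $\kappa/4$. Take $x\in\mathbb R$ and $y\in\mathbb C$, keep $\mathcal G$ from (7), and let $\mathcal F=\operatorname{Re}(b(y-x))$ with $|b|\le\kappa$. The case $b=0$ shows that $Q(z,a)X_0(z)\ne0$ for $z\in D$ and $|a|\le\rho$. This gives all the stated properties of $\Theta$ except (12), and it also gives $\int\log N\,d\omega_1\ge0$.

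With only one call of $\mathcal F$, the rank-one argument of Proposition 1 shows that $\chi$ is jointly affine in $(b,\phi)$. Write

$$\chi(z,a,b,0)=Q(z,a)X_0(z)\,(1+b\Psi(z,a)).$$

For $\phi=1$, the matrix $J$ fixes the vector of ones, so $\chi(1,a,b,1)=0$ for all $b$. Hence $\Psi(1,a)=0$.

After complexification, the new problem has two state coordinates, with parameters $(a,b/2)$ and $(\bar a,\bar b/2)$. Its characteristic determinant is jointly affine in the two coupling parameters, and its matrix is block triangular when either of them vanishes. The determinant therefore equals

$$Q(z,a)Q(z,\bar a)X_0(z)\,(1+F(z)),\qquad F=\tfrac12\big(b\Psi(z,a)+\bar b\Psi(z,\bar a)\big).$$

Let $|b|=\kappa$. Since $b$ may be multiplied by any number in $[-1,1]$, the function $F$ takes no real value of modulus at least one on $D$. Also $F(1)=0$. Thus $F=2\varphi/(1+\varphi^2)$ for a holomorphic $\varphi$ with $|\varphi|<1$ and $\varphi(1)=0$, which implies $\int\log|F|\,d\omega_1\le\log2$. By Jensen's formula, the mean of $\log|F|$ over $\arg b$ is at least $\log(\kappa|\Psi(z,a)|/2)$. Consequently,

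$$\int\log|\Psi(z,a)|\,d\omega_1(z)\le\log(4/\kappa)\qquad(|a|=\rho).$$

For fixed $z$, the function $\beta\Psi=\chi_1/(Q^\#X_0)$ is holomorphic on $\Omega$. By (11), its modulus at $a=1$ is $N(z)|\Theta(z)|$. Hence $\log(N|\Theta|)$ is at most the mean of $\log|\Psi(z,\cdot)|$ with respect to the harmonic measure of $\Omega$ at $1$. Integrating in $z$ gives $\int\log|\Theta|\,d\omega_1\le\log(4/\kappa)$. The integrals may be interchanged because all integrands are bounded above. ∎

## 4. Enforcing contraction with short cycles

We now show that Proposition 2 nearly has a converse. It suffices to insert two predictors into (2):

$$\cdots\to(\text{PREDICT }y_1,\ \text{PREDICT }y_2)\to(\text{STATE }y_2)^s\to\text{STATE }y_1\to\cdots.$$

Stable extrapolation of the starting value of a truncated fixed-point iteration is familiar from molecular dynamics [9]. Here we choose the predictor to match the lower bound.

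A *filter* is a real rational function $\ell$ without poles in $D$ such that $\ell(0)=0$ and $\ell(1)=1$. If it has degree $k$, write it in lowest terms as $\ell=P/S$, with $P=\sum_{j=1}^kP_jz^j$ and $S=1-\sum_{j=1}^kS_jz^j$. Then $P(1)=S(1)\ne0$. The filter acts on a sequence $(y^n)$ by

$$\ell[y]^n=\frac1{P(1)}\sum_{j=1}^kP_jw^{n-j},\qquad w^n=S(1)y^n+\sum_{j=1}^kS_jw^{n-j}.$$

Both expressions are affine combinations, and $k$ vectors are stored. Two filters $\ell$ and $t$ define the *filtered scheme*

$$x^n=t[\hat x]^n,\qquad y^n=\mathcal G^s(x^n,\ell[y]^n),\qquad\hat x^n=\mathcal F(x^n,y^n), \tag{15}$$

where $\mathcal G^s$ denotes $s$ solver steps with $x^n$ fixed. It is stationary, has cycle length $s$ and memory $\deg\ell$, and calls $\mathcal F$ once per cycle. The choice $\ell=t=z$ gives (2).

The following is a standard form of Szegő's theorem.

**LEMMA 1** *Let $j\in\{0,1\}$. Let $V:\partial D\to[-\infty,\infty)$ be upper semicontinuous and even in $\xi$, with $\int V\,d\omega_j<0$. Then there is a real polynomial $p$ with $p(j)=1$ and $|p|e^V<1$ on $\partial D$.*

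*Proof* By monotone convergence, $V$ has an even continuous majorant with negative integral. Approximation by cosine polynomials gives a real polynomial $q$ with $\operatorname{Re}q\ge V$ on $\partial D$ and $q(j)=\int\operatorname{Re}q\,d\omega_j<0$. Then $|e^{q(j)-q}|e^V\le e^{q(j)}<1$. Take a sufficiently long Taylor polynomial of $e^{q(j)-q}$ and divide it by its value at $j$. ∎

**PROPOSITION 6** *Let $\Theta$ be a real rational function of degree $k$ with $|\Theta|<1$ on $D$, $\Theta(0)=\rho^s$ and $\Theta(1)=0$. If*

$$\int\log W\,d\omega_1<\log r,\qquad W=\gamma+\frac{2\kappa|\Theta|}{1-|\Theta|}, \tag{16}$$

*then some filtered scheme with cycle length $s$ and memory $k$ has rate at most $r$ on $\mathcal P(\rho,\kappa,\gamma)$.*

*Proof* Put $\hat\rho=\rho^s$ and define $\ell$ by $\hat\rho\ell=(\hat\rho-\Theta)/(1-\hat\rho\Theta)$. This is a filter of degree $k$ with $\hat\rho|\ell|<1$ on $D$. The identity $|1-\hat\rho\Theta|^2-|\hat\rho-\Theta|^2=(1-\hat\rho^2)(1-|\Theta|^2)$ gives

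$$\frac{\hat\rho|1-\ell|}{1-\hat\rho|\ell|}=|\Theta|\,\frac{|1-\hat\rho\Theta|+|\hat\rho-\Theta|}{1-|\Theta|^2}\le\frac{2|\Theta|}{1-|\Theta|}. \tag{17}$$

Apply Lemma 1 with $j=1$ and $V=\log(W/r)$, and put $t=zp$. Then $t$ is a filter with $|t|W<1$ on $\partial D$. This inequality extends to $D$, because $|t|W=\gamma|t|+2\kappa\sum_{i\ge1}|t\Theta^i|$ is subharmonic.

Suppose that the Jacobian of (15) has an eigenvalue $1/z$ with $z\in D$. Along an eigenvector we have $w^{n-j}=z^jw^n$, so the filters act as multiplication by $\ell(z)$ and $t(z)$. With $d=y-Zx$, the linearizations (6) give

$$(I-\ell A^s)d=(\ell-1)A^sZx,\qquad x=t\,(\Gamma x+Ed).$$

By (17), $\|x\|\le|t|W\|x\|$, and so $x=0$. Then $d$, $y$ and $\hat x$ vanish. The denominators of the filters have no zero in $D$, so all stored vectors vanish as well. This is a contradiction. ∎

**PROPOSITION 7 (Sufficient cycle length)** *A filtered scheme with cycle length $s$ and rate at most $r$ on $\mathcal P(\rho,\kappa,\gamma)$ exists in each of the following cases.*

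*(a) $\gamma=0$, $\kappa\ge e$, $0<r<1$, and*

$$\tau\ge\frac{1-r}{1+r}\left(\log\kappa+8+3\log\frac1r\right).$$

*(b) $0<\gamma<r_0\le r<1$, $\kappa\ge\kappa_0$, and*

$$\tau\ge\left(1+c\,\frac{\log L}L\right)\tau_*(r),$$

*where $c$ and $\kappa_0$ depend only on $\gamma$ and $r_0$.*

*Proof* It suffices to find an even, upper semicontinuous function $v:\partial D\to[0,\infty)$ with

$$\int v\,d\omega_0+\sigma<\tau,\qquad\int\log\left(\gamma+\frac{2\kappa}{e^v-1}\right)d\omega_1<-\sigma. \tag{18}$$

Indeed, apply Lemma 1 with $j=0$ and $V=v+\sigma-\tau$, and put

$$\Theta(z)=\rho^sp(z)\,\frac{1-z}{1-r^2z}.$$

The last fraction has modulus $1/r$ on $\partial D$. Hence $|\Theta|<e^{-v}$ there, and Proposition 6 applies.

(a) Set

$$B=L+\tfrac52+\sigma,\qquad U=(L+1)B,\qquad v=\frac{U\xi^2}{\xi^2+L^2\Lambda^2}.$$

By (10), $\int v\,d\omega_1=B$. Since $\sqrt U\ge L+1$, (10) also gives

$$\int\log(1+1/v)\,d\omega_1=2\log\frac{\sqrt{U+1}+L}{\sqrt U}\le\log4.$$

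We have $(e^v-1)^{-1}\le e^{-v}(1+1/v)$. The second integral in (18) is therefore at most $\log8+L-B<-\sigma$. For the first condition, (9), (10) and $L\ge1$ yield

$$\Lambda\left(\int v\,d\omega_0+\sigma\right)<\left(1+\frac1L\right)B+2+\sigma\le L+8+3\sigma\le\Lambda\tau.$$

(b) All implied constants below depend only on $\gamma$ and $r_0$, and $\kappa$ is large. For a constant $c_1>0$ to be chosen, set

$$\delta_1=\frac{\log(1/\gamma)-\sigma-c_1/M}{M},\qquad m=\Lambda\tan\frac{\pi\delta_1}2,$$

$$v=\frac{\xi^2}{\xi^2+m^2}+(M+\log M)\,1_{\{|\xi|\ge m\}}.$$

Since $\sigma\le\log(1/r_0)<\log(1/\gamma)$, we have $0<\delta_1<\delta$, and $m$ is of exact order $\Lambda/M$.

The second integrand in (18) equals $\log\gamma+\log(1+2e^M/(e^v-1))$. For $|\xi|\ge m$, the last logarithm is at most $2/(M-1)$. On the set $|\xi|<m$, which has $\omega_1$-measure $\delta_1$, it is at most $M+\log3+\log(1+m^2/\xi^2)$. By (10), the integral is at most

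$$\log\gamma+\delta_1(M+\log3)+2\tan\frac{\pi\delta_1}2+\frac2{M-1}=-\sigma-\frac{c_1}M+O(1/M).$$

The last implied constant is independent of $c_1$, because $\delta_1<\delta$. A sufficiently large $c_1$ therefore gives the second condition.

For the first condition, we use $\operatorname{arccot}m\ge1/(1+m)$ and $\sigma=O(1/\Lambda)=O(1/(1+m))$. These give

$$\int v\,d\omega_0+\sigma=\left(1+O\left(\frac{\log M}M\right)\right)\frac{2M}\pi\operatorname{arccot}m.$$

Moreover, with $\xi_0$ as in (14),

$$0\le\xi_0-m=O\left(\frac{\Lambda\sigma}M+\frac\Lambda{M^2}\right)=O\left(\frac{1+m}M\right).$$

Thus $\operatorname{arccot}m-\operatorname{arccot}\xi_0\le(\xi_0-m)/(1+m^2)=O(1/M)\operatorname{arccot}m$. By (14) and $M=L+O(1)$, the first condition holds for a suitable $c$. ∎

With limited memory, the function $\Theta$ can be written down explicitly.

**PROPOSITION 8** *Let $\gamma=0$, $\kappa\ge e$, $\tau\le L$ and $k\ge1$. There is a filtered scheme with cycle length $s$, memory at most $k$ and rate at most $r$, where $r\in(0,1)$ satisfies $(1+r)/(1-r)\le172\,\Lambda_k$.*

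*Proof* Set

$$j=\min(k,\lceil L\rceil),\qquad m=4j/\tau,\qquad\Lambda=13(1+m)e^{(L-\tau)/j}.$$

This determines $r\ge6/7$. Define

$$\Theta=e^{-\tau}\left(\frac{\Lambda-\psi}{\Lambda-1}\cdot\frac{1+m}{\psi+m}\right)^j,\qquad\mu=\frac m\Lambda\sqrt{\frac{\Lambda^2+\xi^2}{m^2+\xi^2}}\le1.$$

The function $\Theta$ has degree $j$, no pole in $D$, and the required values at $z=0$ and $z=1$. Since $\Lambda-1\ge m$, on $\partial D$ we have

$$|\Theta|\le e^{-\tau}(1+1/m)^{2j}\mu^j\le e^{-\tau/2}\mu<1.$$

In particular, $1-|\Theta|\ge(1-\mu^2)/2$. By (10),

$$\exp\int\log|\Theta|\,d\omega_1=e^{-\tau}\left(\frac{2\Lambda(1+m)}{(\Lambda-1)(\Lambda+m)}\right)^j\le\frac1{6\kappa},$$

$$\exp\int\log\frac1{1-\mu^2}\,d\omega_1=\frac{\Lambda+m}{\Lambda-m}\le\frac76.$$

Hence $\exp\int\log W\,d\omega_1\le7/9<r$, and Proposition 6 applies.

If $k\le\tau$, then $j=k$ and $m\le4$, so $\Lambda\le65\Lambda_k$. Otherwise we use $(4+\tau/j)e^{-\tau/j}\le4$ to get $\Lambda\le52j\kappa^{1/j}/\tau$. For $k\le L$, this bound equals $52e\Lambda_k$. For $k>L$, we have $L\le j\le2L$, and it is at most $104\sqrt e\,\Lambda_k<172\Lambda_k$. ∎

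## 5. Optimal retardation and an example

Let $R_s$ be the infimum of the retardation factors of all stationary schemes with cycle length $s$ and rate below one.

**COROLLARY 2** *Fix $\gamma\in[0,1)$. Let $\kappa\to\infty$, with $\rho$ and $s$ varying so that $\tau/\log\kappa\to\theta\in[0,1)$. Then*

$$R_s\sim\frac{\theta}{2\operatorname{artanh}\theta}\,\log\kappa\quad(\gamma=0),\qquad R_s\sim\frac{\theta\cot(\pi\theta/2)}{\pi}\,\frac{\log^2\kappa}{\log(1/\gamma)}\quad(\gamma>0).$$

*For $\theta=0$, the leading factors are understood as $1/2$ and $2/\pi^2$.*

*Proof* For $0<\tau<L$, let $r(\tau)$ solve $\tau_*(r)=\tau$. By (4), the corresponding value of $1/\Lambda$ is $\tau/L$ if $\gamma=0$, and

$$\frac1\Lambda=\tan\frac{\pi\tau}{2M}\,\tan\frac{\pi\log(1/\gamma)}{2M}\quad\text{if }\gamma>0.$$

Fix $\varepsilon\in(0,1)$. The number $r((1-\varepsilon)\tau)$ stays away from zero in the first case and tends to one in the second. For large $\kappa$, Propositions 3 and 7 therefore place the optimal rate between $r(\tau)$ and $r((1-\varepsilon)\tau)$. Insert these values into $R=\tau/(2\operatorname{artanh}(1/\Lambda))$, and let first $\kappa\to\infty$ and then $\varepsilon\to0$. ∎

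For $\gamma=0$, the value $\theta=1$ is a sharp threshold. Below it, the optimal retardation is unbounded. Above it, (3) gives $R\le2\theta/(\theta-1)+o(1)$ for the unmodified cycle (2). For $\gamma>0$, condition (3) with $r=\sqrt\gamma$ gives $R=O(\log\kappa)$. In both cases, cycles with $\theta<1$ lose a factor of order at least $\log\kappa$ against long cycles.

For $\gamma=0$ and $\tau\le k\le L$, Propositions 4 and 8 together with (9) show that the optimal retardation $R_{s,k}$ with memory at most $k$ satisfies

$$\frac{k\,\kappa^{1/k}}{2e}-\frac\tau2\ \le\ R_{s,k}\ \le\ 32\,k\,\kappa^{1/k}.$$

For single-step schemes with $\rho\ge1/2$ and large $\kappa$, the optimal order is thus $\kappa$ with one stored state, $\sqrt\kappa$ with two, and $\log\kappa$ with about $\log\kappa$ of them.

As an illustration, consider the model problem of [2]. It applies the Jacobi method with mesh size $h$ to $-y''=y_1$ on $[0,1]$, with zero boundary values and a prescribed value of $y(1/2)$. In Euclidean norms and with $C=H$,

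$$\rho=\cos\pi h,\qquad Z_i=\frac{ih(1-ih)}2,\qquad H=\frac18,\qquad\kappa=8\|Z\|\sim\sqrt{\frac8{15h}}.$$

For fixed $r$, condition (3) asks for $s\sim\pi^{-2}h^{-2}\log(1/h)$ inner steps. A filtered scheme with $s=1$ has retardation at most $(\frac14+o(1))\log(1/h)$, and two stored states suffice for $O(h^{-1/4})$. Among single-step stationary schemes, these are the best guarantees that follow from $\rho$, $\kappa$ and $\gamma$ alone. A scheme that uses more of the structure of this particular problem may do better.

## 6. Conclusion

We determined, asymptotically for strong coupling, the number of solver steps per cycle that stationary schemes need to restore additional constraints at a given worst-case rate. The nesting proposed in [2] is necessary for bounded retardation. With an inexact preconditioner, its cycle length is optimal to leading order for every fixed rate in $(\gamma,1)$. With an exact preconditioner, the leading term can be reduced by the factor $(1-r)/(1+r)$ and no further.

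All rates are local. The filtered schemes may have large coefficients and may store many vectors of $Y_1$. We have not estimated their transients, their sensitivity to rounding or their domains of convergence, and we have not tested them numerically. It remains open whether (4) persists when the state updates may use transposed derivatives, and what the joint optimum is for the constraint cycle and the surrounding design cycle.

## References

[1] M. Bonazzoli, H. Haddar, and T.-A. Vu, *On the convergence analysis of one-shot inversion methods*, arXiv:2404.07526 (2024).

[2] T. Bosse, *Augmenting the one-shot framework by additional constraints*, Optim. Methods Softw. (2016), doi:10.1080/10556788.2016.1180692.

[3] T. Bosse, L. Lehmann, and A. Griewank, *Adaptive sequencing of primal, dual, and design steps in simulation based optimization*, Comput. Optim. Appl. 57 (2014), pp. 731–760.

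[4] L. Fischer, N.R. Gauger, and L. Kusch, *One-shot optimization with additional inequality constraints*, arXiv:2606.02925 (2026).

[5] J.S. Freudenberg and D.P. Looze, *Right half plane poles and zeros and design tradeoffs in feedback systems*, IEEE Trans. Automat. Control 30 (1985), pp. 555–565.

[6] N.R. Gauger, A. Griewank, A. Hamdi, C. Kratzenstein, E. Özkaya, and T. Slawig, *Automated extension of fixed point PDE solvers for optimal design with bounded retardation*, in *Constrained Optimization and Optimal Control for Partial Differential Equations*, Springer, Basel, 2012, pp. 99–122.

[7] K. Ji, M. Liu, Y. Liang, and L. Ying, *Will bilevel optimizers benefit from loops*, arXiv:2205.14224 (2022).

[8] P.P. Khargonekar, K. Poolla, and A. Tannenbaum, *Robust control of linear time-invariant plants using periodic compensation*, IEEE Trans. Automat. Control 30 (1985), pp. 1088–1096.

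[9] J. Kolafa, *Time-reversible always stable predictor–corrector method for molecular dynamics of polarizable molecules*, J. Comput. Chem. 25 (2004), pp. 335–342.

[10] I.K. Ozaslan, T.T. Georgiou, and M.R. Jovanović, *Automated algorithm design via Nevanlinna–Pick interpolation*, arXiv:2509.21416 (2025).

[11] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[12] V. Ugrinovskii, I.R. Petersen, and I. Shames, *A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions*, arXiv:2305.06593 (2023).

[13] B. Van Scoy and G. Bianchin, *Temporal variabilities limit convergence rates in gradient-based online optimization*, arXiv:2510.12512 (2025).

[14] A. Walther, N.R. Gauger, L. Kusch, and N. Richert, *On an extension of one-shot methods to incorporate additional constraints*, Optim. Methods Softw. 31 (2016), pp. 494–510.

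[15] W. Wu, J. Chen, M.R. Jovanović, and T.T. Georgiou, *Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm*, arXiv:2409.19882 (2024).

[16] Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, and H. Ye, *Sharper analysis of single-loop methods for bilevel optimization*, arXiv:2607.10263 (2026).
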